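# Replacing a semidefinite cut by smaller conic cuts: complexity and application

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of replacing a semidefinite inequality of fixed order $p\ge3$ by inequalities of order $k<p$. The case $k=2$ is that of second-order cone cuts. We first show that for $4\le k<p$, accuracy $\varepsilon$ requires $\varepsilon^{-(p-k)/2}$ such inequalities, up to a polylogarithmic factor, however many auxiliary variables are used. An explicit family of cuts $U^TXU\succeq0$ attains this exponent without auxiliary variables. For $k=2,3$ we obtain weaker lower bounds that are still powers of $1/\varepsilon$.

We then consider deterministic methods for eigenvalue optimization that access the side constraints only through exactly solved master problems, each with at most $N$ inequalities of order $k<p$. Such methods need $\Omega(\log(1/\varepsilon)/\log N)$ rounds in the worst case. Linear cuts already attain this order when $N$ lies between a constant and $1/\varepsilon$.

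**Keywords:** Semidefinite cut, second-order cone cut, extended formulation, cutting surface method, lower bound.

## 1 Introduction

Cutting surface methods solve a large semidefinite program through a sequence of small conic relaxations. If the smallest eigenvalue of the slack matrix has multiplicity $p$ at the query point, the natural cut is a matrix inequality $X\succeq0$ of order $p$; see Oskoorouchi and Goffin [16]. Oskoorouchi and Mitchell [17] replace it by the second-order cone cuts that come from its $2\times2$ principal submatrices, following Kim, Kojima and Yamashita [14], and report that the cheaper cuts pay off. They note that every $p\times2$ matrix $U$ gives another cut $U^TXU\succeq0$, and they leave open which $U$ to use. The underlying question is how well smaller cones can do the work of a semidefinite cut.

Auxiliary variables make this question delicate. With their help, Ben-Tal and Nemirovski [3] approximate a second-order cone of fixed dimension to accuracy $\varepsilon$ by $O(\log(1/\varepsilon))$ linear inequalities. For the semidefinite cone, an exact replacement is impossible: Fawzi [8] proved this for second-order cones, and Averkov [1] for all orders $k<p$. Approximations were studied by Braun et al. [5], Fawzi [9], Blekherman et al. [4], and Song and Parrilo [20]; see also Fawzi and Parrilo [10]. The closest result is that of [20], where a constant-factor approximation is shown to need $\exp(\Omega(\min\{\sqrt p,p/k\}))$ inequalities of order $k$. That bound grows with $p$ but stays bounded as $\varepsilon\to0$. In a cutting surface method, $p$ is small and the accuracy is what matters.

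This paper gives two results for fixed $p\ge3$. The first (Theorem 11) is that for $4\le k<p$ the least number of inequalities of order $k$ is $\varepsilon^{-(p-k)/2}$, up to a polylogarithmic factor. The exponent is attained by cuts $U^TXU\succeq0$ in which one column of $U$ runs over a grid and the others are coordinate vectors. In this range, auxiliary variables save at most a polylogarithmic factor. For $k=2,3$ we prove power lower bounds but do not determine the exponent.

The second result (Theorem 14) allows the cuts to be chosen adaptively. Suppose a deterministic method sees the side constraints only through primal and dual solutions of master problems, each built from $N$ inequalities of order less than $p$. Then in the worst case it gains only $O(\log N)$ digits of accuracy per round. Linear cuts achieve this order, whereas one inequality of order $p$ finishes in a single round.

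Several of our tools are borrowed. The passage from formulations to factorizations is due to Yannakakis [21] and Gouveia, Parrilo and Thomas [12]. Lemma 7 is a corruption inequality in the sense of Razborov [19]. Its proof combines the classical $L^2$ smoothing of the Radon transform with the coordinatewise conditioning used in information complexity [2, 6]. Hatami, Hosseini and Lovett [13] exploit a related hardness of three-dimensional inner products. The main new step is Lemma 9, which bounds the contribution of one inequality however badly it is scaled. It uses dependent random choice [11] and a maximum-volume selection.

## 2 Preliminaries

We write $\mathcal M^p$ for the symmetric matrices of order $p$, $X\bullet Y=\mathrm{tr}(XY)$, and $e_i$ for the coordinate vectors. Semicolons stack vectors in a column. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $|X|_1=\sum_{i,j}|X_{ij}|$. The Lebesgue measure of a set $A$ is $|A|$, and the $L^2$ norm of a function is $\|\cdot\|_2$. All sets and functions are Borel.

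The order $p\ge3$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

**Definition 1** *A set $\mathcal C$ has a $(k,N)$-formulation if*

$$\mathcal C=\{X:\ \exists w,\ \ L_0(X,w)=0,\ \ L_i(X,w)\succeq0,\ i=1,\dots,N\},$$

*where all the maps are affine and $L_1,\dots,L_N$ take values in symmetric matrices of order at most $k$.*

*A set $\mathcal C\subseteq\mathcal M^p$ is an $\varepsilon$-approximation if*

$$\{X\succeq0:\ \mathrm{tr}X=1\}\ \subseteq\ \mathcal C\ \subseteq\ \{X:\ X\succeq-\varepsilon I\}.$$

*We let $N_k(\varepsilon)$ be the least $N$ for which some $\varepsilon$-approximation has a $(k,N)$-formulation.*

There is no restriction on the coefficients, the number of equations, or the dimension of $w$. A three-dimensional second-order cone inequality is an inequality of order two. One of dimension $n\ge3$ can be written with $n-2$ of these.

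The next lemma is the form of the factorization theorem [12, 21] that we need.

**Lemma 2** *Let $\mathcal C\ne\emptyset$ have a $(k,N)$-formulation. Let $X_x\in\mathcal C$ be a semialgebraic family of points, and let $l_y$ be a semialgebraic family of affine functions that are nonnegative on $\mathcal C$. Then there are maps $f_i,g_i$ with values in $\mathbb R^k$ such that*

$$l_y(X_x)=\sum_{i=1}^{k^2N+1}\big(f_i(x)^Tg_i(y)\big)^2 .$$

**Proof.** Restrict $(X,w)$ to the affine hull of the feasible set. The kernel of $L_i$ at a relative interior point lies in the kernel of $L_i$ throughout this hull. Compressing $L_i$ to the orthogonal complement of that kernel makes the system strictly feasible.

Conic duality now gives $G_i(y)\succeq0$ and $G_0(y)\ge0$ with $l_y(X)=G_0(y)+\sum_iG_i(y)\bullet L_i(X,w)$ on the hull. Choose a feasible $w_x$ for each $X_x$, and write $L_i(X_x,w_x)$ and $G_i(y)$ as sums of $k$ positive semidefinite matrices of rank at most one. All these choices can be made semialgebraically, so they are Borel. ■

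## 3 A cutting surface method with grid cuts

We begin with the upper bounds. Let $1\le k<p$ and let $q\ge p$ be an integer. For each $i\le p$, fix a set $I_i$ of $k$ indices that contains $i$. Let $\zeta\in\mathbb R^p$ vanish on $I_i$ and have its other entries in $\{0,\pm1/q,\dots,\pm1\}$. Form the $p\times k$ matrix with columns $e_i+\zeta$ and $e_j$, $j\in I_i\setminus\{i\}$. The family $\mathcal U_q$ of all such matrices has at most $p(2q+1)^{p-k}$ members. Put $\beta=p/q^2$.

**Lemma 3** *If $U^TXU\succeq0$ for all $U\in\mathcal U_q$, then $\mathrm{tr}X\ge0$ and $X\succeq-\beta(\mathrm{tr}X)I$.*

**Proof.** Every $e_i$ is a column of some $U$, so $\mathrm{tr}X\ge0$. Let $y$ be a unit eigenvector for $\lambda_{\min}(X)$, and let $y_i$ be an entry of largest modulus. Round the ratios $y_j/y_i$, $j\notin I_i$, to the grid. This shows that $y$ is within $\sqrt\sigma$ of the range of some $U$, where $\sigma=p/(4q^2)$. Evaluating $X$ at the normalized projection of $y$ onto that range gives

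$$0\le\lambda_{\min}+\sigma(\lambda_{\max}-\lambda_{\min})\le\lambda_{\min}+\sigma(\mathrm{tr}X-p\lambda_{\min}).$$

Since $p\sigma\le1/4$, the lemma follows. ■

Now consider the eigenvalue optimization problem

$$\mathrm{val}(\mathcal Q)=\max\{\lambda_{\min}(X):\ X\in\mathcal Q\},\tag{1}$$

where $\mathcal Q$ is a nonempty polytope in the unit ball of $\mathcal M^p$. It represents the side constraints.

**Definition 4** *A $(k,N)$-method is a deterministic procedure that works in rounds. In each round it uses the previous answers to choose a concave function $\Phi:\mathcal M^p\to\mathbb R$ whose hypograph has a $(k,N)$-formulation. It receives a primal and dual solution of the master problem $\max_{\mathcal Q}\Phi$. This is a point $\bar X\in\mathcal Q$ and a supergradient $\bar Y$ of $\Phi$ at $\bar X$ such that*

$$\bar Y\bullet(X-\bar X)\le0\quad\text{for all }X\in\mathcal Q.$$

*The method has no other access to $\mathcal Q$. It has accuracy $\varepsilon$ if it outputs $\mathrm{val}(\mathcal Q)$ to within $\varepsilon$, for every $\mathcal Q$ and all valid answers.*

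For example, $\Phi$ may be $\min_j\lambda_{\min}(U_j^TXU_j)$, with any rule for choosing the $U_j$. For $k\ge2$, a convex quadratic proximal term can be subtracted at the cost of $O(p^2)$ more inequalities.

The following method combines the grid cuts with rescaling, in the spirit of Chubanov [7] and Peña and Soheili [18].

**Algorithm 1** *Set $M_0=I$. For $s=0,\dots,T-1$, perform Steps 1–3.*

**Step 1.** *Obtain a maximizer $X_s$ over $\mathcal Q$ of*

$$\Phi_s(X)=\max\{z:\ U^TM_s^{-1/2}(X-zI)M_s^{-1/2}U\succeq0\ \text{ for all }U\in\mathcal U_q\}.$$

**Step 2.** *Set $W_s=X_s-\Phi_s(X_s)I$. If $W_s=0$, output $\Phi_s(X_s)$ and stop.*

**Step 3.** *Set $\alpha_s=1/(2\beta\,M_s^{-1}\bullet W_s)$ and $M_{s+1}=M_s+\alpha_sW_s$.*

*Finally, output $\lambda_{\min}(\sum_s\alpha_sX_s/\alpha)$, where $\alpha=\sum_s\alpha_s$.*

**Theorem 5** *Let $q\ge2^pp^2$ and $\varepsilon\le1$. Algorithm 1 has accuracy $\varepsilon$ if $T\ge p\log(3/\varepsilon)/\log q$. Hence for $1\le k<p$ and $C\le N\le1/\varepsilon$, some $(k,N)$-method reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon)/\log N)$ rounds.*

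**Proof.** We have $\lambda_{\min}\le\Phi_s\le\lambda_{\max}$. Thus $\Phi_s(X_s)\ge\mathrm{val}(\mathcal Q)$ and $\|W_s\|\le2$, and the output in Step 2 is exact.

If $W_s\neq0$, apply Lemma 3 to $M_s^{-1/2}W_sM_s^{-1/2}$. It shows that $\alpha_s$ is finite and positive, and that all eigenvalues of $M_s^{-1}M_{s+1}$ are at least $1/2$. By the choice of $\alpha_s$, the largest is at least $1/(2\beta p)$. Hence $M_{s+1}\succ0$ and $\det M_{s+1}\ge q\det M_s$.

It follows that $(1+2\alpha)^p\ge\det M_T\ge q^T$, so $\alpha\ge1/\varepsilon$. Since $I+\sum_s\alpha_sW_s\succ0$, the matrix $\sum_s\alpha_sX_s/\alpha\in\mathcal Q$ has smallest eigenvalue at least $\mathrm{val}(\mathcal Q)-\varepsilon$. For the last claim, take the largest $q$ with $p(2q+1)^{p-k}\le N$. ■

## 4 Complexity of a single replacement

We now bound $N_k(\varepsilon)$ from below. By Lemma 2, a formulation expresses the square of an inner product in $\mathbb R^p$, approximately, as a sum of squares of inner products in $\mathbb R^k$. We show that each term can account for only a small share of the nearly orthogonal pairs.

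Put $d=p-2$ and $J=[-\frac12,\frac12]$. For $x=(u;a)$ and $y=(v;b)$ in $J^d\times\mathbb R$, define

$$\hat x=(1;u;a),\qquad \hat y=(b;v;1),\qquad t(x,y)=\hat x^T\hat y=a+b+u^Tv.$$

Let $\mu_\tau$ be the measure $du\,da\,dv$ on the surface $t=\tau$. It can equally be written as $du\,dv\,db$. For $0<\delta\le1/100$, let $\nu_\delta$ be the average of $\mu_\tau$ over $\tau\in[\delta,2\delta]$. Thus $\nu_\delta$ is $\delta^{-1}dx\,dy$ restricted to the strip $\delta\le t\le2\delta$.

Let $\mathcal X=J^d\times J$ and $\mathcal Y=J^d\times[-p,p]$. On $\mathcal X\times\mathcal Y$, both $\mu_0$ and $\nu_\delta$ are probability measures whose marginals have density at most one.

### 4.1 An incidence inequality

In this subsection $\phi(x)$ and $\psi(y)$ are bounded nonnegative functions with bounded support in $J^d\times\mathbb R$, and $\tau>0$.

**Lemma 6** *Let $d=1$, and define*

$$\bar\psi(u,a)=\int_J\psi(v,\tau-a-uv)\,dv,\qquad \bar\phi(v,b)=\int_J\phi(u,\tau-b-uv)\,du.$$

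*Then for every $\Lambda>0$,*

$$\int_{\{\bar\phi\bar\psi>\Lambda\tau\phi\psi\}}\phi\psi\,d\mu_\tau\ \le\ \int\phi\psi\,d\mu_0+\frac{25}{\sqrt\Lambda}\int\phi\psi\,d\mu_\tau .$$

**Proof.** Let $\tilde\phi,\tilde\psi$ be the Fourier transforms in the last variable. For any real $\tau$,

$$\int\phi\psi\,d\mu_\tau=\int e^{2\pi i\xi\tau}\iint\tilde\phi(u,\xi)\,\tilde\psi(v,\xi)\,e^{-2\pi i\xi uv}\,du\,dv\,d\xi .$$

By Plancherel's theorem, the inner double integral has modulus at most $|\xi|^{-1/2}\|\tilde\phi(\cdot,\xi)\|_2\|\tilde\psi(\cdot,\xi)\|_2$. Also $|e^{2\pi i\xi\tau}-1|\le\sqrt{4\pi|\xi\tau|}$. The Cauchy–Schwarz inequality therefore gives

$$\int\phi\psi\,d\mu_\tau\le\int\phi\psi\,d\mu_0+\sqrt{4\pi\tau}\,\|\phi\|_2\|\psi\|_2 .\tag{2}$$

For integers $r,s$, let

$$A_r=\{2^r\phi\le\bar\psi<2^{r+1}\phi\},\qquad B_s=\{2^s\psi\le\bar\phi<2^{s+1}\psi\}.$$

Put $z_r=\int_{A_r}\phi\bar\psi$ and $z'_s=\int_{B_s}\psi\bar\phi$. Each of these sequences sums to $Z=\int\phi\psi\,d\mu_\tau$. Moreover,

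$$\|\phi1_{A_r}\|_2^2\le2^{-r}z_r,\qquad \|\psi1_{B_s}\|_2^2\le2^{-s}z'_s .$$

Where $\phi\psi>0$, the set in the lemma is covered by the disjoint rectangles $A_r\times B_s$ with $2^{r+s+2}>\Lambda\tau$. Apply (2) to each rectangle. The error terms add up to at most

$$\sqrt{4\pi\tau}\sum_{j:\,2^{j+2}>\Lambda\tau}2^{-j/2}\sum_{r+s=j}\sqrt{z_rz'_s}\ \le\ \frac{2\sqrt{4\pi}}{1-2^{-1/2}}\,\frac{Z}{\sqrt\Lambda}\ \le\ \frac{25Z}{\sqrt\Lambda}.\qquad■$$

Lemma 6 concerns a ratio, so it can be applied to one coordinate at a time and the results multiplied.

**Lemma 7** *For every $d\ge1$,*

$$\int\phi\psi\,d\nu_\delta\le8d\int\phi\psi\,d\mu_0+C\delta^{d/2}\|\phi\|_2\|\psi\|_2 .$$

**Proof.** It suffices to prove this with $\mu_\tau$ in place of $\nu_\delta$, for each $\tau\in[\delta,2\delta]$. Write $Z=\int\phi\psi\,d\mu_\tau$ and $Z_0=\int\phi\psi\,d\mu_0$. We may assume $Z>8dZ_0$. Let $P$ be the probability measure $\phi\psi\mu_\tau/Z$.

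For $0\le j\le d$, put $a_j=a+\sum_{l\le j}u_lv_l$ and $b_j=b+\sum_{l>j}u_lv_l$, so that $a_j+b_j=t$. Define

$$\phi_j=\int\phi\Big(u'_1,\dots,u'_j,u_{j+1},\dots,u_d,\ a_j-\sum_{l\le j}u'_lv_l\Big)\,du'_1\cdots du'_j,$$

$$\psi_j=\int\psi\Big(v_1,\dots,v_j,v'_{j+1},\dots,v'_d,\ b_j-\sum_{l>j}u_lv'_l\Big)\,dv'_{j+1}\cdots dv'_d .$$

Then $\phi_0=\phi$ and $\psi_d=\psi$. Under $P$, the vector $(v_1,\dots,v_j,u_{j+1},\dots,u_d,a_j)$ has density $\phi_j\psi_j/Z$. In particular, all $\phi_j$ and $\psi_j$ are positive almost surely.

Fix $j\ge1$ and freeze $v_1,\dots,v_{j-1},u_{j+1},\dots,u_d$. Then $\phi_{j-1}$ is a function of $(u_j,a_{j-1})$, the quantity $\psi_j$ is a function of $(v_j,b_j)$, and

$$t=a_{j-1}+b_j+u_jv_j .$$

Use $a_{j-1}$ as a variable in place of $a$, and integrate out $u_1,\dots,u_{j-1}$ and $v_{j+1},\dots,v_d$. This turns $\phi\psi\mu_\tau$ into $\phi_{j-1}\psi_j$ times the one-dimensional measure $\mu_\tau$. The same holds for $\mu_0$.

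For this one-dimensional pair, the barred functions of Lemma 6 are $\phi_j$ and $\psi_{j-1}$. Apply that lemma with $\Lambda=(200d)^2$ and integrate over the frozen variables:

$$P\big(\phi_j\psi_{j-1}>\Lambda\tau\,\phi_{j-1}\psi_j\big)\le\frac{Z_0}{Z}+\frac1{8d}\le\frac1{4d}.$$

With probability at least $3/4$, none of these $d$ events occurs. The ratios then telescope to $\phi_d\psi_0\le(\Lambda\tau)^d\phi\psi$.

The marginal densities of $x$ and $y$ under $P$ are $\phi\psi_0/Z$ and $\phi_d\psi/Z$. Hence

$$\frac34(\Lambda\tau)^{-d/2}\le E_P\sqrt{\frac{\phi}{\psi_0}\cdot\frac{\psi}{\phi_d}}\le\sqrt{E_P\frac{\phi}{\psi_0}\;E_P\frac{\psi}{\phi_d}}\le\frac{\|\phi\|_2\|\psi\|_2}{Z}.$$

This is the required bound on $Z$. ■

### 4.2 The number of cuts

From now on $2\le k<p$. We first extend Lemma 7 from products of scalars to inner products of vectors. The loss depends on the dimension of a subspace near which the relevant vectors lie.

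**Lemma 8** *Let $\phi\ge0$ be bounded on $\mathcal X$, and let $B\subseteq\mathcal Y$ and $R\ge1$. Let $z:\mathcal X\to\mathbb R^k$ and $w:B\to\mathbb R^k$, with $\|w\|\le k$. For $y\in B$, let $V_y\subseteq\mathbb R^k$ be a linear subspace of dimension $r\ge1$. Suppose that all pairs in $\Gamma\subseteq\mathcal X\times B$ satisfy*

$$|z(x)^Tw(y)|\ge1,\qquad \|z(x)\|\le R,\qquad \mathrm{dist}(z(x),V_y)\le6k .$$

*Then*

$$\int_\Gamma\phi\,d\nu_\delta\le8d\int_{\{y\in B,\ |z^Tw|\ge1/4\}}\phi\,d\mu_0+C\|\phi\|_2\big(\delta^dR^{r-1}\log(2R)\,|B|\big)^{1/2}.$$

**Proof.** On each sphere of radius $2^j\in[1/(2k),R]$, choose a maximal $1/(8k)$-separated set. If $2^j\le\|z(x)\|<2^{j+1}$, assign $x$ to a chosen point on that sphere nearest to $2^jz(x)/\|z(x)\|$. Let $A_\omega$ be the set of $x$ assigned to the point $\omega$. These sets are disjoint. Put

$$B_\omega=\{y\in B:\ |\omega^Tw(y)|\ge3/8,\ \ \mathrm{dist}(\omega,V_y)\le6k+1\}.$$

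For $x\in A_\omega$ there is $\lambda\in(1/2,1]$ with $\|\omega-\lambda z(x)\|\le1/(8k)$. Hence $|\omega^Tw-\lambda z(x)^Tw|\le1/8$. It follows that the rectangles $A_\omega\times B_\omega$ cover $\Gamma$, and that $|z^Tw|\ge1/4$ on each of them.

If $\|\omega\|=2^j$ and $y\in B_\omega$, then $\omega$ lies within distance $C$ of the sphere of radius $2^j$ in $V_y$. For a given $y$ there are at most $C(1+2^{j(r-1)})$ such points. Therefore

$$\sum_\omega|B_\omega|\le CR^{r-1}\log(2R)\,|B| .$$

Apply Lemma 7 to $\phi1_{A_\omega}$ and $1_{B_\omega}$, sum over $\omega$, and use the Cauchy–Schwarz inequality. ■

Put $\ell=\log(1/\delta)$ and

$$\theta=\begin{cases}(p-k)/2,&k\ge4,\\ (p-k)/4,&k=2,3.\end{cases}$$

The next lemma bounds one term of a factorization. Its proof gives two estimates in terms of the density $\kappa$ of the nearly orthogonal pairs that the term serves. One is strong when $\kappa$ is small, and the other when $\kappa$ is large.

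**Lemma 9** *Let $\delta$ be sufficiently small in terms of $p$. Let $f:\mathcal X\to\mathbb R^k$ and $g:\mathcal Y\to\mathbb R^k$ be such that $s=|f^Tg|$ is bounded, and $s\le3\delta$ on the strip $\delta\le t\le2\delta$. Put $Z=\int s^2d\nu_\delta$. If*

$$\int s^2d\mu_0\le\ell^{-4}Z\qquad\text{and}\qquad\iint s^2\,dx\,dy\le\ell\,\delta^{-2}Z,\tag{3}$$

*then $Z\le\ell^C\delta^{2+2\theta}$.*

**Proof.** We may assume $Z\ge\delta^{p+2}$. Put $h=k-2$, so that $d-h=p-k$.

*Normalization.* Project $f$ onto the span of the values of $g$. This leaves $s$ unchanged and makes $f$ bounded. Let $\Sigma=\int ff^Tdx$. Set $f=0$ on the null set where it lies outside the range of $\Sigma$. Then replace $(f,g)$ by $(\Sigma^{-1/2}f,\Sigma^{1/2}g)$, taking the inverse on that range. None of the integrals of $s^2$ changes, and now

$$\int\|f\|^2dx\le k,\qquad\int\|g\|^2dy=\iint s^2dx\,dy\le\ell\delta^{-2}Z.\tag{4}$$

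Consider the measure $s^2\nu_\delta$, which has mass $Z$. The set $\{s^2\le Z/4\}$ has mass at most $Z/4$. By (4) and $s\le3\delta$, the set where $\|f\|$ or $\|g\|$ exceeds $\delta^{-p}$ has mass at most

$$9k\delta^{2p+2}+9\ell\delta^{2p}Z\le Z/4 .$$

On the remaining set, each of $s,\|f\|,\|g\|$ lies in $[\delta^C,\delta^{-C}]$. So there are powers of two $\sigma,\rho_1,\rho_2$ for which the sets

$$A=\{\rho_1/2<\|f\|\le\rho_1\},\qquad B=\{\rho_2/2<\|g\|\le\rho_2\},$$

$$\Gamma=\{(x,y)\in A\times B:\ \delta\le t\le2\delta,\ \ \sigma<s\le2\sigma\}$$

satisfy $Z\le C\ell^3\sigma^2\gamma$, where $\gamma=\nu_\delta(\Gamma)$. As $\sigma\le3\delta$, it remains to prove that

$$\gamma\le\ell^C\delta^{2\theta}.\tag{5}$$

Define

$$\kappa=\frac{\gamma}{|A||B|},\qquad R=\frac{\rho_1\rho_2}{\sigma}\in[1,\delta^{-C}].$$

Rescale $f$ by $\rho_2/\sigma$ and $g$ by $1/\rho_2$. Then $\|f\|\le R$ on $A$, and $1/2<\|g\|\le1$ on $B$. On $\Gamma$ we have $1<|f^Tg|\le2$. Markov's inequality, applied to (4) and to (3), gives

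$$R^2\le C\ell^4\delta^{-2}\kappa,\qquad \mu_0\{|f^Tg|\ge1/4\}\le C\gamma/\ell.\tag{6}$$

*First estimate.* Apply Lemma 8 with $\phi=1_A$, $z=f$, $w=g$ and $V_y=g(y)^\perp$. On $\Gamma$ the distance from $f(x)$ to $V_y$ is at most $4$. We obtain

$$\gamma\le C\gamma/\ell+C\big(\delta^dR^h\ell\,|A||B|\big)^{1/2}.$$

Absorb the first term on the right, square, and use (6):

$$\gamma\kappa\le\ell^C\delta^{p-k}\kappa^{h/2}.\tag{7}$$

*Second estimate.* We claim that

$$\gamma\kappa\le\ell^C\delta^{p-k}\kappa^{-h}.\tag{8}$$

For $h=0$ this is (7), so let $h\ge1$. We will use $h$ random neighbors of $x$ in $\Gamma$ to control $h$ coordinates of $f(x)$.

Let $\Gamma_x=\{y:(x,y)\in\Gamma\}$, so that $\int|\Gamma_x|\,dx=\delta\gamma$. Put

$$A^*=\{x\in A:\ |\Gamma_x|\ge\delta\kappa|B|/2\}.$$

The part of $\Gamma$ above $A^*$ has $\nu_\delta$-measure at least $\gamma/2$. For $\mathbf y=(y_1,\dots,y_h)\in B^h$, define

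$$\phi_{\mathbf y}(x)=\begin{cases}|\Gamma_x|^{-h},&x\in A^*\text{ and }y_1,\dots,y_h\in\Gamma_x,\\0,&\text{otherwise.}\end{cases}$$

Then $\int\phi_{\mathbf y}(x)\,d\mathbf y=1_{A^*}(x)$. By the Cauchy–Schwarz inequality,

$$\int_{B^h}\|\phi_{\mathbf y}\|_2\,d\mathbf y\le\Big(|B|^h\int_{A^*}|\Gamma_x|^{-h}dx\Big)^{1/2}\le|A|^{1/2}\Big(\frac2{\delta\kappa}\Big)^{h/2}.\tag{9}$$

Choose a two-dimensional subspace $E_{\mathbf y}$ orthogonal to $g(y_1),\dots,g(y_h)$. Let $B_{\mathbf y}$ be the set of $y\in B$ for which

$$g(y)=\sum_{l=1}^hc_l(y)\,g(y_l)+g'(y),\qquad|c_l(y)|\le1,\quad g'(y)\in E_{\mathbf y}.\tag{10}$$

The subspace and the coefficients can be chosen as semialgebraic functions of the values of $g$.

Among any $h+1$ vect in $\mathbb R^k$, at least one has a representation (10) in terms of the others. There are two cases.

- If the vectors are dependent, take the one with the largest coefficient, in modulus, in a linear relation. For it, $g'=0$.
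- If they are independent, choose the $h$ vectors that span the largest volume. Exchanging the $l$th of these for the remaining vector multiplies the volume by at least $|c_l|$. So $|c_l|\le1$.

By symmetry, if $y,y_1,\dots,y_h$ are independent and uniform on $\Gamma_x$, then $y\in B_{\mathbf y}$ with probability at least $1/(h+1)$. Therefore

$$\int_{B^h}\int_{\Gamma\cap(\mathcal X\times B_{\mathbf y})}\phi_{\mathbf y}\,d\nu_\delta\,d\mathbf y\ \ge\ \frac{\gamma}{2k}.\tag{11}$$

Fix $\mathbf y$ and put $j_0=\lceil\log_2R\rceil$. Split $B_{\mathbf y}$ into classes indexed by $\rho=2^{-j}$, $0\le j\le j_0$. For $j<j_0$ the class is $\{\rho/2<\|g'\|\le\rho\}$, and the last class is $\{\|g'\|\le\rho\}$.

Identify $E_{\mathbf y}$ with $\mathbb R^2$, and let $f'$ be the projection of $f$ onto it. For a given class, put

$$z(x)=\big(f(x)^Tg(y_1);\dots;f(x)^Tg(y_h);\ \rho f'(x)\big),$$

$$w(y)=\big(c_1(y);\dots;c_h(y);\ g'(y)/\rho\big).$$

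Then $z^Tw=f^Tg$ and $\|w\|\le k$.

Suppose that $y$ is in the class, $(x,y)\in\Gamma$, and $\phi_{\mathbf y}(x)>0$. The first $h$ entries of $z(x)$ have modulus at most $2$. Hence $\|z(x)\|\le R+2k$ and

$$\big|(\rho f'(x))^T(g'(y)/\rho)\big|\le2+2h .$$

If $j<j_0$, this places $\rho f'(x)$ within $4(h+1)$ of the line in $E_{\mathbf y}$ orthogonal to $g'(y)$. If $j=j_0$, then $\|\rho f'(x)\|\le1$. In both cases $z(x)$ lies within $6k$ of a line that does not depend on $x$.

Thus Lemma 8 applies with $r=1$. Summing over the $O(\ell)$ disjoint classes gives

$$\int_{\Gamma\cap(\mathcal X\times B_{\mathbf y})}\phi_{\mathbf y}\,d\nu_\delta\le8d\int_{\{|f^Tg|\ge1/4\}}\phi_{\mathbf y}\,d\mu_0+C\ell\,\delta^{d/2}|B|^{1/2}\|\phi_{\mathbf y}\|_2 .$$

Integrate over $\mathbf y$, and use (11), (6) and (9):

$$\frac\gamma{2k}\le\frac{C\gamma}{\ell}+C\ell\,\delta^{d/2}(\delta\kappa)^{-h/2}(|A||B|)^{1/2}.$$

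Absorbing the first term on the right and squaring proves (8).

*Conclusion.* Let $k\ge4$, so that $h\ge2$. If $\kappa\le1$, then (7) gives $\gamma\le\ell^C\delta^{p-k}$. If $\kappa\ge1$, then (8) gives the same bound.

For every $k\ge2$, one of (7) and (8) gives $\gamma\kappa\le\ell^C\delta^{p-k}$. Since $\kappa\ge\gamma/(2p)$, this yields $\gamma\le\ell^C\delta^{(p-k)/2}$. So (5) holds in all cases. ■

We now add up the terms. For use in Section 5, we assume a factorization only on part of $\mathcal X\times\mathcal Y$.

**Lemma 10** *Let $c_0>0$, and let $\varepsilon$ be sufficiently small in terms of $p$ and $c_0$. Let $A_0\subseteq\mathcal X$ and $B_0\subseteq\mathcal Y$ satisfy $\nu_\delta(A_0\times B_0)\ge c_0$ for all $\delta\le1/100$. If $f_i,g_i$ take values in $\mathbb R^k$ and*

$$\Big|\sum_{i=1}^n\big(f_i(x)^Tg_i(y)\big)^2-t(x,y)^2\Big|\le\varepsilon\quad\text{on }A_0\times B_0,$$

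*then $n\ge\varepsilon^{-\theta}/\log^C(1/\varepsilon)$.*

**Proof.** Extend $f_i$ and $g_i$ by zero, and choose $\delta$ with $\varepsilon=\delta^2\ell^{-5}$. Put $s_i=|f_i^Tg_i|$ and $Z_i=\int s_i^2d\nu_\delta$. Each $s_i$ is bounded, and is at most $3\delta$ on the strip. Also

$$\sum_iZ_i\ge\frac{c_0\delta^2}2,\qquad\sum_i\int s_i^2d\mu_0\le\delta^2\ell^{-5},\qquad\sum_i\iint s_i^2dx\,dy\le C .$$

The terms that violate either condition in (3) therefore contribute at most $C\delta^2/\ell$ to $\sum_iZ_i$. The others contribute at least $c_0\delta^2/4$. By Lemma 9, each of them contributes at most $\ell^C\delta^{2+2\theta}$. Hence $n\ge\delta^{-2\theta}\ell^{-C}$, and substituting for $\delta$ completes the proof. ■

We arrive at the first main result.

**Theorem 11** *Let $4\le k<p$. For all $\varepsilon$ sufficiently small in terms of $p$,*

$$\frac{\varepsilon^{-(p-k)/2}}{\log^C(1/\varepsilon)}\ \le\ N_k(\varepsilon)\ \le\ C\varepsilon^{-(p-k)/2}.$$

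*The upper bound is attained by the grid cuts, without auxiliary variables.*

*For $k\in\{2,3\}$ and $k<p$, the same upper bound holds, and $N_k(\varepsilon)\ge\varepsilon^{-(p-k)/4}/\log^C(1/\varepsilon)$.*

**Proof.** For the upper bound, impose $\mathrm{tr}X=1$ and use Lemma 3 with $q=\lceil\sqrt{p/\varepsilon}\rceil$.

For the lower bounds, let an $\varepsilon$-approximation have a $(k,N)$-formulation. Apply Lemma 2 to

$$X_x=\hat x\hat x^T/\|\hat x\|^2,\qquad l_y(X)=\hat y^TX\hat y+\varepsilon\|\hat y\|^2 .$$

After multiplication by $\|\hat x\|^2$, this writes $t^2+\varepsilon\|\hat x\|^2\|\hat y\|^2$ as a sum of $k^2N+1$ squared inner products on $\mathcal X\times\mathcal Y$. Now apply Lemma 10 with $c_0=1$ and error $C\varepsilon$. ■

Since $N_2\ge N_4$, the theorem also bears on the question in [17]. For $p\ge5$, no formulation with three-dimensional second-order cones improves on the grid cuts by more than a factor $\varepsilon^{-1}\log^C(1/\varepsilon)$.

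## 5 Application: adaptive cutting surface methods

Theorem 11 concerns a replacement that is accurate everywhere. A cutting surface method needs accuracy only near one solution, so one might hope to choose its cuts well enough to double the number of correct digits in each round. We rule this out in the worst case by a resisting oracle [15].

In each round the adversary finds a place where $\Phi$ fails to resemble $\lambda_{\min}$. A congruence then magnifies that place to full size. Let

$$\mathcal W=\{X\in\mathcal M^p:\ X_{11}=1,\ \ |X_{ij}|\le2p^2\text{ for all }i,j\}.$$

Fix $N\ge2$ and put $\eta=N^{-K}$, where $K$ is a sufficiently large constant depending on $p$.

**Lemma 12** *Let $\Phi:\mathcal M^p\to\mathbb R$ be concave, and let its hypograph have a $(k,N)$-formulation. Then there are $(x,y)\in\mathcal X\times\mathcal Y$ with $t(x,y)=0$, and $X^\circ\in\mathcal W$, such that $\hat y^TX^\circ\hat y\le-\eta$ and*

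$$\Phi(X^\circ)\ge\Phi(X)\quad\text{for all }X\in\mathcal W\text{ with }|X-\hat x\hat x^T|_1\le\eta .$$

**Proof.** Define

$$m_1(x)=\max\{\Phi(X):X\in\mathcal W,\ |X-\hat x\hat x^T|_1\le\eta\},$$

$$m_2(y)=\max\{\Phi(X):X\in\mathcal W,\ \hat y^TX\hat y\le-\eta\}.$$

Both maxima are over nonempty compact sets, and both functions are semialgebraic. Suppose that the lemma fails. Then $m_2(y)<m_1(x)$ whenever $t(x,y)=0$.

Put $a_0=1/50$, and let $m$ be a median of $m_1$ on $J^d\times[0,a_0]$. Let $A_0$ and $A_1$ be the parts of this box where $m_1\ge m$ and $m_1\le m$, respectively. Each has measure at least $a_0/2$. The set $B_0=\{m_2<m\}$ contains every $y\in\mathcal Y$ that satisfies $t(x',y)=0$ for some $x'\in A_1$.

We claim that $\nu_\delta(A_0\times B_0)\ge c$ for all $\delta\le1/100$. Fix $(u;a)\in A_0$ and $\tau\in[\delta,2\delta]$. Also fix $v_2,\dots,v_d$ of modulus at most $a_0/d$. By Fubini's theorem, there is $u'$ with $|u'_1-u_1|\ge1/8$ such that $\{a':(u';a')\in A_1\}$ has measure at least $a_0/4$.

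For each such $a'$, determine $v_1$ from

$$v_1(u_1-u_1')=a'-a+\tau+\sum_{l\ge2}(u'_l-u_l)v_l .$$

Then $|v_1|\le24a_0<1/2$. The point $y=(v;\tau-a-u^Tv)$ satisfies $t((u';a'),y)=0$, so it lies in $B_0$. As $|u_1-u'_1|\le1$, these values of $v_1$ fill a set of measure at least $a_0/4$. Integrating over the fixed variables proves the claim.

The set $\mathcal C=\{X\in\mathcal W:\Phi(X)\ge m\}$ has a $(k,N+2p^2)$-formulation. For each $x\in A_0$, it contains a matrix $X_x$ with $|X_x-\hat x\hat x^T|_1\le\eta$, which we choose semialgebraically. For each $y\in B_0$, the function $l_y(X)=\hat y^TX\hat y+\eta$ is nonnegative on $\mathcal C$. Moreover, $|l_y(X_x)-t^2|\le(p^2+1)\eta$.

Since $\theta\ge1/4$, Lemmas 2 and 10 give $CN\ge\eta^{-1/5}=N^{K/5}$. This is false when $K$ is large. ■

The matrices returned by the adversary will be kept in the convex cone

$$\mathcal N=\Big\{X:\ X_{pp}+2p^2\sum_{(i,j)\ne(p,p)}|X_{ij}|\le0\Big\}.$$

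The entries of $\hat y\hat y^T$ have modulus at most $p^2$, and its last diagonal entry is $1$. Hence

$$\hat y^TX\hat y\le X_{pp}/2\le-|X|_1/4\qquad(X\in\mathcal N,\ y\in\mathcal Y).\tag{12}$$

**Lemma 13** *Let $\Phi$ be as in Lemma 12. Let $\mathcal P$ be a finite subset of $\mathcal N\cap\{X_{11}=1\}$. Then there are a polytope $\mathcal Q$ with $\mathcal P\subseteq\mathcal Q\subseteq\mathrm{conv}(\mathcal P\cup\mathcal W)$, a maximizer $\bar X$ of $\Phi$ over $\mathcal Q$, and an invertible matrix $G$ with first row $e_1^T$, such that*

$$G\mathcal WG^T\subseteq\mathcal Q,\qquad\mathcal P\cup\{\bar X\}\subseteq G\mathcal NG^T,\qquad\|G^{-1}\|\le\eta^{-9}.$$

**Proof.** Take $x=(u;a)$, $y=(v;b)$ and $X^\circ$ from Lemma 12. Put

$$\mathcal D=\{X\in\mathcal W:\ |X-\hat x\hat x^T|_1\le\eta^3\},\qquad\mathcal Q=\mathrm{conv}(\mathcal P\cup\{X^\circ\}\cup\mathcal D).$$

Let $\bar X=X^\circ$ if this matrix maximizes $\Phi$ over $\mathcal Q$. Otherwise let $\bar X$ be any maximizer. We first show that

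$$\hat y^TX\hat y\le-c\eta^2|X|_1\qquad\text{for all }X\in\mathcal P\cup\{\bar X\}.\tag{13}$$

By (12), the choice of $X^\circ$, and convexity, every $S\in\mathrm{conv}(\mathcal P\cup\{X^\circ\})$ satisfies

$$\hat y^TS\hat y\le-c\eta|S|_1,\qquad|S|_1\ge1 .$$

So only the case $\bar X\neq X^\circ$ remains. In that case $\Phi(\bar X)>\Phi(X^\circ)$, and Lemma 12 gives $|\bar X-\hat x\hat x^T|_1>\eta$.

Write $\bar X=(1-\lambda)D+\lambda S$, with $D\in\mathcal D$, $S$ as above, and $0\le\lambda\le1$. Then $\eta<\eta^3+C\lambda|S|_1$, so $\lambda|S|_1\ge c\eta$. Since $\hat y^T\hat x=0$, we obtain

$$\hat y^T\bar X\hat y\le p^2\eta^3-c\eta\lambda|S|_1\le-\tfrac c2\,\eta\lambda|S|_1 .$$

Also $|\bar X|_1\le C+\lambda|S|_1\le C\eta^{-1}\lambda|S|_1$. This proves (13).

Let $H$ be the matrix with columns $\hat x$, then $(0;e_l;-v_l)$ for $l=1,\dots,d$, and finally $e_p$. It is unit lower triangular, and both $H$ and $H^{-1}$ have bounded entries. Because $t(x,y)=0$, it satisfies $\hat y^TH=e_p^T$.

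Put $r=\eta^4$ and $G=H\,\mathrm{diag}(1,r,\dots,r,r^2)$. Its first row is $e_1^T$, and

$$G=\hat xe_1^T+O(r),\qquad r^2G^{-1}=e_p\hat y^T+O(r).$$

For $X\in\mathcal W$, the matrix $GXG^T$ has first diagonal entry $1$ and equals $\hat x\hat x^T+O(r)$. It therefore lies in $\mathcal D$. For $X\in\mathcal P\cup\{\bar X\}$,

$$r^4G^{-1}XG^{-T}=(\hat y^TX\hat y)\,e_pe_p^T+O(r|X|_1),$$

which lies in $\mathcal N$ by (13). Finally, $\|G^{-1}\|\le C\eta^{-8}\le\eta^{-9}$. ■

Iterating this lemma gives the second main result.

**Theorem 14** *Let $p\ge3$, $1\le k<p$ and $N\ge2$, and let $\varepsilon$ be sufficiently small in terms of $p$. If a $(k,N)$-method for Problem (1) has accuracy $\varepsilon$ and uses at most $T$ rounds, then*

$$T\ \ge\ c\,\frac{\log(1/\varepsilon)}{\log N}.$$

**Proof.** We may assume that $k\ge2$ and that exactly $T\ge1$ rounds are used. Every matrix in $\mathcal W$ has norm at most $2p^3$. By scaling, the method solves Problem (1) to accuracy $2p^3\varepsilon$ for all polytopes in $\mathcal W$.

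After $s$ rounds with answers $(X_j,Y_j)$, put

$$\mathcal P_s=\{X_1,\dots,X_s\},\qquad\mathcal Q_s=\{X\in\mathcal W:\ Y_j\bullet(X-X_j)\le0,\ j\le s\}.$$

Every polytope between $\mathcal P_s$ and $\mathcal Q_s$ is consistent with these answers. We maintain $\mathcal P_s\subseteq\mathcal Q_s$, together with a matrix $G_s$ that has first row $e_1^T$ and satisfies

$$G_s\mathcal WG_s^T\subseteq\mathcal Q_s,\qquad\mathcal P_s\subseteq G_s\mathcal NG_s^T,\qquad\|G_s^{-1}\|\le\eta^{-9s}.\tag{14}$$

Initially $G_0=I$.

Given the next function $\Phi$, apply Lemma 13 to $X\mapsto\Phi(G_sXG_s^T)$ and the set $G_s^{-1}\mathcal P_sG_s^{-T}$. Map the resulting polytope and maximizer back by $X\mapsto G_sXG_s^T$. We obtain a polytope $\mathcal Q$ between $\mathcal P_s$ and $\mathcal Q_s$, and a maximizer $X_{s+1}$ of $\Phi$ over it.

Return $X_{s+1}$ with a supergradient $Y_{s+1}$ that certifies its optimality over $\mathcal Q$. One exists because $\Phi$ is finite and concave. Then $\mathcal P_{s+1}\subseteq\mathcal Q\subseteq\mathcal Q_{s+1}$, and (14) holds with $G_{s+1}=G_sG$.

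After $T$ rounds, both

$$\mathrm{conv}\,\mathcal P_T\qquad\text{and}\qquad\mathrm{conv}\big(\mathcal P_T\cup\{G_TG_T^T\}\big)$$

are consistent with all the answers, since $I\in\mathcal W$. The first contains no positive definite matrix, so its value is at most $0$. The second has value at least $\|G_T^{-1}\|^{-2}\ge\eta^{18T}$. The method gives the same output on both. Hence $4p^3\varepsilon\ge N^{-18KT}$, and the theorem follows. ■

By Theorem 5, this bound is tight up to a factor depending on $p$ whenever $C\le N\le1/\varepsilon$. The two hard polytopes have at most $T+1$ vertices each.

The theorem also covers methods that add a bounded number of cuts per round and keep them all. For these $N=O(T)$, so they need $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds.

## 6 Conclusions

For fixed $p$ and $4\le k<p$, we determined up to a polylogarithmic factor how many inequalities of order $k$ replace a semidefinite cut of order $p$. Plain cuts $U^TXU\succeq0$ from a grid attain the optimal exponent $(p-k)/2$. For every $k<p$, we also determined the worst-case order of the number of rounds for the methods of Definition 4. In that model, second-order cone cuts improve on linear cuts by at most a factor depending on $p$.

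These results have limits. We have not determined the exponent for $k=2,3$, and we have not optimized the dependence on $p$. Theorem 14 concerns deterministic methods that see the side constraints only through master solutions, so it does not directly cover the analytic center queries of [17]. Its hard instances depend on the method and on $\varepsilon$, and it does not exclude fast local convergence on a fixed nondegenerate problem.

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM Journal on Applied Algebra and Geometry, 3 (2019), pp. 128–151.

[2] B. Barak, M. Braverman, X. Chen, and A. Rao, *How to compress interactive communication*, SIAM Journal on Computing, 42 (2013), pp. 1327–1363.

[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26 (2001), pp. 193–205.

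[4] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun, *Sparse PSD approximation of the PSD cone*, Mathematical Programming, 191 (2022), pp. 981–1004.

[5] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Mathematics of Operations Research, 40 (2015), pp. 756–772.

[6] M. Braverman and A. Moitra, *An information complexity approach to extended formulations*, Proceedings of STOC, 2013.

[7] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Mathematical Programming, 153 (2015), pp. 687–713.

[8] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Mathematical Programming, 175 (2019), pp. 109–118.

[9] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Mathematics of Operations Research, 46 (2021), pp. 1479–1489.

[10] H. Fawzi and P. A. Parrilo, *Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity*, arXiv:1311.2571, 2013.

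[11] J. Fox and B. Sudakov, *Dependent random choice*, Random Structures and Algorithms, 38 (2011), pp. 68–99.

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research, 38 (2013), pp. 248–264.

[13] H. Hatami, K. Hosseini, and S. Lovett, *Sign rank vs discrepancy*, Proceedings of the Computational Complexity Conference, 2020.

[14] S. Kim, M. Kojima, and M. Yamashita, *Second order cone programming relaxation of a positive semidefinite constraint*, Optimization Methods and Software, 18 (2003), pp. 535–541.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] M. R. Oskoorouchi and J.-L. Goffin, *The analytic center cutting plane method with semidefinite cuts*, SIAM Journal on Optimization, 13 (2003), pp. 1029–1053.

[17] M. R. Oskoorouchi and J. E. Mitchell, *A second-order cone cutting surface method: complexity and application*, Computational Optimization and Applications, 43 (2009), pp. 379–409.

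[18] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, Mathematical Programming, 166 (2017), pp. 87–111.

[19] A. A. Razborov, *On the distributional complexity of disjointness*, Theoretical Computer Science, 106 (1992), pp. 385–390.

[20] D. Song and P. A. Parrilo, *On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones*, Mathematical Programming, 198 (2023), pp. 733–785.

[21] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences, 43 (1991), pp. 441–466.
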